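# MinorLift: Complete Representation Learning over Minor-Free Graphs in Size O(n log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

PlanE shows that a graph neural network can be both complete and near-linear in size on planar graphs. Beyond planarity, the general route to completeness on a minor-closed class is a higher-order network, whose size is a polynomial of degree depending on the class. We show that near-linear size suffices on *every* proper minor-closed class. A polynomial-time preprocessing step, which never reads the node features, turns an $n$-vertex graph into a computation graph of size $O(n\log n)$. One pass of message passing on it is invariant for all parameters, and complete for suitable ones. We also prove two lower bounds in this model. Size $\Omega(n\log n)$ is necessary on graphs of pathwidth 6, and size $2^{\Omega(n)}$ on graphs of maximum degree 3, however many layers are used. Hence a class closed under topological minors admits efficient complete networks of this kind exactly when it excludes a minor. The upper bound rests on two new rigidity results for groups acting on minor-free graphs.

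## 1 Introduction

Graph neural networks (GNNs) compute graph invariants, and standard GNNs compute incomplete ones: they distinguish no more graphs than the 1-dimensional Weisfeiler–Leman algorithm (1-WL) [25, 28]. Dimitrov, Zhao, Abboud and Ceylan [12] showed that completeness is affordable on planar graphs. Their framework, PlanE, decomposes the graph once and then applies $O(\log n)$ layers of size $O(n)$. They ask for decompositions that balance efficiency and expressiveness on more general classes, and allow that completeness may have to be given up.

PlanE depends on Whitney's theorem, by which a triconnected planar graph has only two embeddings. Triconnected minor-free graphs have no such rigidity. Replacing each vertex of a cycle by two twins already gives one with exponentially many automorphisms.

The bare graph can be put into canonical form during preprocessing. The difficulty lies with the *features*, which may be continuous and may change at every training step. A canonical vertex order is determined only up to automorphisms, and breaking the ties by feature values makes a model discontinuous in general [13]. Averaging over all automorphisms [27] can take exponential time. What is needed is a small computation graph that has all the symmetries of the input graph, yet loses no information about its features. We call such an object a *complete lift*.

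The paper makes the following contributions:

- We introduce MinorLift (Section 5) and prove that it gives complete lifts of size $O(n\log n)$ on every proper minor-closed class (Theorem 6.1). This covers bounded genus and bounded treewidth, and matches the total size of PlanE on planar graphs.
- We prove that this size is optimal, and obtain a dichotomy between $O(n\log n)$ and $2^{\Omega(n)}$ for classes closed under topological minors (Theorem 6.2 and Corollary 6.3).
- We prove two statements about automorphisms of minor-free graphs which take the place of Whitney's theorem (Lemmas 6.4 and 6.5).

All proofs are in the appendix.

## 2 A primer on minors, symmetries, and lifts

**Graphs.** Graphs $G=(V,E)$ are finite and simple, with $n=|V|$. We write $\partial Y$ for the set of vertices outside $Y$ with a neighbor in $Y$. Every proper minor-closed class excludes some $K_h$ as a minor, and we fix $h\ge4$ throughout. *Bounded* quantities and $O(\cdot)$ constants depend only on $h$ and on the constants named in the statement at hand.

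**Separations.** A *separation* $(A,A')$ has $A\cup A'=V$ and no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. A set $X$ is *$(q,k)$-unbreakable* if every separation of order at most $k$ has a side containing at most $q$ vertices of $X$. A graph is unbreakable if its vertex set is. A set is *well-linked* if it is $(k,k)$-unbreakable for all $k$. The *rank* $\mathrm{rk}_X(Y)$ is the maximum number of disjoint $Y$–$X$ paths.

**Symmetries.** For $\Lambda\le\mathrm{Aut}(G)$, we write $\Lambda_Y$ and $\Lambda_{(Y)}$ for the setwise and pointwise stabilizers of $Y$. The *support* of $\Lambda$ is the set of vertices it moves. The quotient $G/\Lambda$ has the orbits as vertices. A path in $G/\Lambda$ lifts to $G$ from any vertex of its first orbit. If $gY=Y$, then $g|Y$ is the permutation equal to $g$ on $Y$ and to the identity elsewhere. We use two principles repeatedly.

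- **(R)** If $g\in\mathrm{Aut}(G)_Y$ and every edge leaving $Y$ has an end fixed by $g$, then $g|Y$ is an automorphism.
- **(M)** If $\Lambda$ stabilizes $X$ and $Y$, then some separation $(A,A')$ of order $\mathrm{rk}_X(Y)$, with $Y\subseteq A$ and $X\subseteq A'$, has both sides $\Lambda$-invariant. This holds because the minimum separation closest to $Y$ is unique.

**Lifts.** A *lift* of $G$ is a directed graph $\mathcal D$ with labeled arcs, whose nodes include $V$ and an output node $o$. It comes with a label-preserving action of $\mathrm{Aut}(G)$ that extends the action on $V$ and fixes $o$. Its *size* is its number of nodes and arcs.

Given a feature map, or *coloring*, $\zeta$ on $V$, set $\chi^0_u=\zeta(u)$ for $u\in V$, and let $\chi^0_u$ be a constant otherwise. Then put
$$\chi^{t+1}_u=\big(\chi^t_u,\ \{\!\{(i,\chi^t_v): v\xrightarrow{i}u\}\!\}\big).$$
These colors determine the state of any message passing network on $\mathcal D$. The lift is *complete* if any two colorings in different $\mathrm{Aut}(G)$-orbits give different values of $\chi^t_o$ for some $t$.

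## 3 Related work

Grohe [17] proved that every proper minor-closed class has bounded WL dimension. This gives complete lifts on vertex tuples, of a polynomial size whose exponent grows with $h$. We know of no earlier near-linear bound for these classes. Even on planar graphs, whose WL dimension was recently shown to be two [16], this route maintains quadratically many representations.

Lifts include higher-order networks [25] and message passing on cell complexes derived from the graph [6]. They are close to symmetric circuits [1, 4], except that the wiring may depend on $G$ and need only respect $\mathrm{Aut}(G)$, as in natural graph networks [20].

Automorphisms of minor-free graphs were studied by Babai [2] and by Grohe, Schweitzer and Wiebking [19], from whom we take the idea of contracting around a smallest orbit. Grohe, Neuen and Wiebking [18] find pieces on which stabilizers have restricted composition factors, and Lemma A.4 is a variant of their disjoint-trees argument. Such groups can still have large orbits, whereas we need bounded ones. Lokshtanov, Pilipczuk, Pilipczuk and Saurabh [21] bound the symmetries of the rigid part of an unbreakable minor-free graph by a polynomial. We amplify their theorem to a statement with no dependence on $n$.

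Our replacement of subgraphs by small representatives follows [5, 22], and covering an orbit by repeated doubling goes back to Erdős and Rényi [14]. The lower bounds use graphs of Cai–Fürer–Immerman type [7]. They track stabilizers through linear forms, in the spirit of [10, 26].

## 4 Structural tools for minor-free graphs

We rely on six known results.

**Fact 1** (sparsity [15, 23]). There is $c=c(h)$ such that a $K_h$-minor-free graph has at most $cn$ edges. Moreover, for every $Z\subseteq V$, the vertices outside $Z$ have at most $c|Z|$ distinct nonempty neighborhoods in $Z$.

**Fact 2** (almost rigidity [21, Theorem 1.2]). There are integers $k_0,\iota$ depending on $h$, and a function $\mathrm{step}$ with $\mathrm{step}(x)>x$, for which the following holds. Let $G$ be $K_h$-minor-free and $(q_i,k_i)$-unbreakable for $0\le i\le\iota$, where $k_{i+1}=\mathrm{step}(q_i+k_i)$. Then there is an $\mathrm{Aut}(G)$-invariant set $R$ such that $G-R$ has treewidth at most $c$, and $\mathrm{Aut}(G)$ induces at most $cn^c$ permutations of $R$. Here $c$ depends only on $h$ and the $q_i$.

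The cited theorem gives an invariant family of at most $cn^c$ labelings of $R$, on which the induced group acts freely.

**Fact 3** (definable structure [17]). There is $\ell=\ell(h)$ such that every $K_h$-minor-free graph has a tree decomposition with the following property. For each bag there is a set of at most $\ell$ vertices whose pointwise stabilizer fixes the bag pointwise.

Grohe's Definable Structure Theorem gives a treelike decomposition whose nodes are $\ell$-tuples of vertices. Each bag, and a linear order on it, is defined from its tuple in fixed-point logic. Unfolding this decomposition into a tree gives Fact 3.

**Fact 4** (small separations [11, Theorem 1.9]). Let $H$ be a finite vertex-transitive graph and $A$ a connected set of at most half its vertices, with $\kappa=|\partial A|\ge1$. Suppose that $|A|>2\kappa^3+\kappa^2$ and $\mathrm{diam}(H)\ge31(\kappa+1)^2$. Then $V(H)$ splits into blocks of some size $b$, arranged in a cycle preserved by $\mathrm{Aut}(H)$, such that edges join blocks at distance at most $t$, where $b,t\ge1$ and $bt\le\kappa/2$.

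**Fact 5** (Schlichting; Bergman and Lenstra [3]). Let $H\le\Lambda$ satisfy $[H:H\cap gHg^{-1}]\le c$ for all $g\in\Lambda$. Then some normal subgroup $N$ of $\Lambda$ has $[H:H\cap N]$ and $[N:H\cap N]$ bounded in terms of $c$.

**Fact 6** (reduction lemma [8]). In a graph with terminals, the *element connectivity* of two terminals is the maximum number of paths between them that share no edge and no non-terminal. Any edge between non-terminals can be either deleted or contracted so that all element connectivities are preserved.

We also use the Feferman–Vaught theorem for monadic second-order logic (MSO) [24], and these textbook facts [9]:

- Two vertices have at most $4^j$ important separators of size at most $j$.
- If the treewidth is at most $w$, then for any $X$ some separation of order at most $w+1$ has at least $|X|/3$ vertices of $X$ on each side.
- If every vertex weighting has a balanced separator of bounded size, then the treewidth is bounded.

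## 5 MinorLift: Representation learning over minor-free graphs

Let $\Gamma=\mathrm{Aut}(G)$. MinorLift grows an acyclic lift from the nodes $V$ by two operations. Each adds a node with a prescribed stabilizer $H$, together with all its $\Gamma$-translates, one for each coset of $H$.

**Pool.** Given a node $u$ and a group $H\ge\Gamma_u$, the new node receives an arc labeled 1 from every node of the orbit $Hu$. This adds size at most $2[\Gamma:\Gamma_u]$.

**Join.** Given nodes $u_1,u_2$ and a group $H\le\Gamma_{u_1}\cap\Gamma_{u_2}$, the new node receives an arc labeled $i$ from $u_i$. This adds size $3[\Gamma:H]$.

**Update.** For features $\zeta:V\to\mathbb R^d$, set $\mathbf h_u=\zeta(u)$ on $V$. Visit the other nodes in topological order and compute
$$\mathbf h_u=\mathrm{MLP}\Big(\sum_{v\xrightarrow{i}u}\mathrm{MLP}(\mathbf h_v\,\|\,i)\Big),\qquad \mathbf z_G=\mathbf h_o.$$
All nodes share the same two multilayer perceptrons.

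On a cycle, for example, one can join directed windows of length $2^j$ into windows of length $2^{j+1}$, and pool once the windows cover the cycle. This takes $O(\log n)$ operations of size $O(n)$. The task is to find an equally cheap sequence of operations on every minor-free graph.

## 6 Expressive power and efficiency of MinorLift

Our main result is that such a sequence always exists.

**Theorem 6.1.** *For every $h$, a polynomial-time algorithm maps each $K_h$-minor-free graph on $n\ge2$ vertices to a complete acyclic lift of size $O(n\log n)$. On these lifts, $\mathbf z_G$ is a graph invariant for every parametrization. For any finite set of $K_h$-minor-free graphs with features, there is a parametrization under which $\mathbf z_{G_1}=\mathbf z_{G_2}$ holds exactly when $G_1$ and $G_2$ are isomorphic.*

Neither the bound nor the class can be improved in this model. The next result allows lifts with cycles and any number of rounds.

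**Theorem 6.2.** *For infinitely many $n$ there are*

1. *$n$-vertex graphs of pathwidth at most 6 whose complete lifts all have size $\Omega(n\log n)$;*
2. *$n$-vertex graphs of maximum degree 3 whose complete lifts all have size $2^{\Omega(n)}$.*

A minor of maximum degree 3 is also a topological minor. So a class that is closed under topological minors and excludes no minor contains all graphs of maximum degree 3.

**Corollary 6.3.** *A class closed under topological minors has complete lifts of size $O(n\log n)$ if it excludes a minor. Otherwise it requires size $2^{\Omega(n)}$ for infinitely many $n$.*

Theorem 6.1 builds on two rigidity statements. The first says that no orbit is highly connected to the part of the graph that hardly moves.

**Lemma 6.4.** *For every $b$ there is $a=a(h,b)$ with the following property. Let $G$ be $K_h$-minor-free, let $\Lambda\le\mathrm{Aut}(G)$, and suppose every vertex of $X\subseteq V$ has an orbit of size at most $b$. Then $\mathrm{rk}_X(z)\le a$ for every orbit $z$.*

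The second says that, up to blocks of bounded size, a smallest orbit has only linearly many symmetries.

**Lemma 6.5.** *There is $b=b(h)$ with the following property. Let $G$ be connected and $K_h$-minor-free, and let $X$ be a smallest orbit of $\Lambda\le\mathrm{Aut}(G)$. Then $\Lambda$ has a normal subgroup of index at most $b|X|$ whose orbits on $X$ have size at most $b$.*

Together, these lemmas cut $G$ into a tree of parts. On each part, some normal subgroup has bounded orbits and an index proportional to the smallest orbit size. We can therefore afford $O(\log n)$ operations per orbit. The normal subgroup may itself be exponentially large. However, after identifying those of its orbits that have the same pointwise stabilizer, we obtain a graph of bounded treewidth. This graph decomposes symmetrically into bounded pieces and rings, and a ring is handled like the cycle in Section 5.

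**Runtime efficiency.** With perceptrons of width $O(d)$, a forward pass takes time $O(d^2n\log n)$. The preprocessing is done once per graph and serves all feature maps (Appendix B). Edge features can be placed on marked subdivision vertices, which keeps the graph $K_h$-minor-free.

## 7 Limitations, discussion, and outlook

The results are asymptotic, and we report no experiments. The constants inherited from graph minor theory are very large, and the exponent of the preprocessing time depends on $h$. In particular, we do not obtain a near-linear isomorphism test. As in [12], the separating parameters depend on the inputs, and the pass may have linear sequential depth. The lower bounds concern lifts that do not depend on the features.

Two natural questions remain: whether the lift can be computed in near-linear time, and whether logarithmic depth is possible at the same size.

## References

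1. M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.*, 2017.
2. L. Babai. Vertex-transitive graphs and vertex-transitive maps. *J. Graph Theory*, 1991.
3. G. Bergman, H. Lenstra. Subgroups close to normal subgroups. *J. Algebra*, 1989.
4. D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.
5. H. Bodlaender et al. (Meta) kernelization. *J. ACM*, 2016.
6. C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021.
7. J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
8. C. Chekuri, N. Korula. A graph reduction step preserving element-connectivity and applications. arXiv:0902.2795.
9. M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
10. A. Dawar, D. Richerby, B. Rossman. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Ann. Pure Appl. Logic*, 2008.
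11. M. DeVos, B. Mohar. Small separations in vertex transitive graphs. arXiv:1110.4885.
12. R. Dimitrov, Z. Zhao, R. Abboud, İ. İ. Ceylan. PlanE: representation learning over planar graphs. *NeurIPS*, 2023.
13. N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
14. P. Erdős, A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 1965.
15. J. Gajarský et al. Kernelization using structural parameters on sparse graph classes. *J. Comput. Syst. Sci.*, 2017.
16. A. García, P. Montealegre, M. Ríos-Wilson, J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788.
17. M. Grohe. *Descriptive Complexity, Canonisation, and Definable Graph Structure Theory*. Cambridge University Press, 2017.
18. M. Grohe, D. Neuen, D. Wiebking. Isomorphism testing for graphs excluding small minors. arXiv:2004.07671.
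19. M. Grohe, P. Schweitzer, D. Wiebking. Automorphism groups of graphs of bounded Hadwiger number. arXiv:2012.14300.
20. P. de Haan, T. Cohen, M. Welling. Natural graph networks. *NeurIPS*, 2020.
21. D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh. Highly unbreakable graph with a fixed excluded minor are almost rigid. arXiv:2210.14629.
22. D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh. Fixed-parameter tractability of graph isomorphism in graphs with an excluded minor. *STOC*, 2022.
23. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 1967.
24. J. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic*, 2004.
25. C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
26. B. Pago. Lower bounds for choiceless polynomial time via symmetric XOR-circuits. *MFCS*, 2023.
27. O. Puny et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.
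28. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## Appendix A: Proofs of the statements

### A.1 Four elementary lemmas

Write $j^*=j+j^24^j$.

**Lemma A.1.** *For any graph $G$, any $X\subseteq V$ and any $j\ge0$, there is a set $B=\mathrm{cl}_j(X)\supseteq X$, invariant under $\mathrm{Aut}(G)_X$, such that:*

1. *every component of $G-B$ has at most $j^*$ neighbors;*
2. *every $Y\subseteq B$ with $\mathrm{rk}_X(Y)\le j$ has $|Y|\le j^*$.*

*Proof.* A *pocket* is an inclusion-maximal connected set $A\subseteq V\setminus X$ with $|\partial A|\le j$. If $v\in A$, then $\partial A$ is an important separator between $v$ and a new vertex joined to $X$. So each vertex lies in at most $4^j$ pockets. Let $B$ consist of the vertices that lie in no pocket, together with the boundaries of all pockets.

Let $A_0\subseteq V\setminus X$ have $|\partial A_0|\le j$. Each component of $A_0$ lies in a pocket, so each $u\in B\cap A_0$ lies in $\partial A$ for some pocket $A$. This pocket meets $\partial A_0$, since otherwise it would be a proper subset of the component of $A_0$ containing $u$. At most $j4^j$ pockets meet $\partial A_0$, and hence $|B\cap(A_0\cup\partial A_0)|\le j^*$.

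A component of $G-B$ lies inside a pocket, which gives (1). For (2), take a separation $(A,A')$ of order at most $j$ with $Y\subseteq A$ and $X\subseteq A'$. Then $A_0=A\setminus A'$ contains at most $j^24^j$ vertices of $B$. ∎

If $\Lambda$ fixes $X$ pointwise, we call an orbit $z$ *full* for $X$ when $\mathrm{rk}_X(z)=|X|$.

**Lemma A.2.** *If some orbit is full for $X$, then $X$ is well-linked. In particular, the treewidth is at least $|X|/3-1$.*

*Proof.* Let $(A,A')$ be a separation. By (M), some invariant separation of no larger order has $A\cap X$ on one side and $A'\cap X$ on the other. The full orbit lies within one of these sides, say the first. Its disjoint paths to $A'\cap X$ all meet the separator, so $|A'\cap X|\le|A\cap A'|$. ∎

**Lemma A.3.** *Suppose every vertex of $X$ has a $\Lambda$-orbit of size at most $b$, and some orbit $z$ has $\mathrm{rk}_X(z)\ge r^2b^r$, where $r\ge2$. Then there is a set $X'$ of $r$ vertices such that $\Lambda_{(X')}$ has an orbit that is full for $X'$.*

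*Proof.* Call an orbit *thin* if it has fewer than $rb^r$ vertices. Orbits meeting $X$ are thin, and $z$ is not. Fewer than $r$ thin orbits cannot separate $z$ from $X$. By Menger's theorem, $G/\Lambda$ therefore has $r$ paths from $z$ to orbits meeting $X$, no two of which share a thin orbit. Lift them all from one vertex $v\in z$, and let $X'$ be the set of their ends.

The group $\Lambda_{(X')}$ has index at most $b^r$. So any set of fewer than $r$ vertices that it stabilizes lies within thin orbits, and misses one of the lifted paths. By (M), the $\Lambda_{(X')}$-orbit of $v$ is full. ∎

Call an orbit *large* if it has at least $h$ vertices. A *cluster* is the union of a maximal set of large orbits that is connected in $G/\Lambda$.

**Lemma A.4.** *There is $f=f(h)$ with the following property. If $G$ is $K_h$-minor-free, then every cluster $Y$ is separated from the fixed vertices by at most $f$ orbits outside $Y$. In particular, $Y$ has at most $f$ fixed neighbors.*

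*Proof.* Choose $f$ so that every tree with more than $f$ leaves has a vertex of degree at least $h$, or a path through $h$ vertices of degree at least 3.

Suppose the claim fails. By Menger's theorem, $G/\Lambda$ has $f+1$ paths from $Y$ to fixed vertices that meet $Y$ only at their starts and are disjoint outside $Y$. Connect their starts by a minimal subtree of $Y$. The resulting tree has $f+1$ leaves, and its branch vertices lie in $Y$. So there is a path $R$ of large orbits, possibly a single orbit, and there are $h$ disjoint paths outside $R$, each leading from a neighbor of $R$ to a fixed vertex.

The union of the orbits on such a path is connected in $G$, because each of its vertices has a lifted path to the fixed vertex. This union is adjacent to every vertex of some orbit of $R$.

The translates of one lift of $R$ cover each orbit of $R$ uniformly, so fewer than $h$ vertices cannot meet them all. Menger's theorem, with edges directed along $R$, gives $h$ disjoint lifts of $R$. We obtain a $K_{h,h}$ minor, and hence a $K_h$ minor. ∎

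### A.2 Proof of Lemma 6.4

In this subsection all graphs are $K_h$-minor-free. For a group $K$ fixing $X$ pointwise, let $\mathrm{rk}(K)$ be the largest value of $\mathrm{rk}_X$ on its orbits. We first reduce to graphs in which sets of small rank are small.

**Lemma A.5.** *There are increasing functions $q,\lambda$, depending only on $h$ and with $q(j)>j$, for which the following holds. Let $\Lambda\le\mathrm{Aut}(G)_{(X)}$ and $k\ge0$. Then there are a $K_h$-minor-free graph $G^*$ on at most $n$ vertices, including $X$, and a group $\Lambda^*\le\mathrm{Aut}(G^*)_{(X)}$ such that:*

1. *for $j\le k$, every set of rank at most $j$ in $G^*$ has at most $q(j)$ vertices;*
2. *if $X$ is well-linked in $G$, then it is well-linked in $G^*$;*
3. *for each $K^*\trianglelefteq\Lambda^*$ there is $K\trianglelefteq\Lambda$ with $[\Lambda:K]\le[\Lambda^*:K^*]$ and $\mathrm{rk}(K)\le\lambda(k)\,\mathrm{rk}(K^*)$.*

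*Proof.* We treat $j=0,\dots,k$ in turn. Suppose $G$ already satisfies (1) below $j$, and put $B=\mathrm{cl}_j(X)$. For each set $S$ that is the boundary of a component of $G-B$, the *piece* at $S$ is the subgraph induced by $S$ and all components with boundary $S$. We have $|S|\le j^*$.

Call two graphs containing $S$ *equivalent* if the same permutations of $S$ extend to automorphisms of each, and they satisfy the same MSO sentences up to a fixed quantifier rank, with the vertices of $S$ as constants. Choose this rank large enough to express:

- $K_h$-minor-freeness, and property (1) below $j$;
- that every component outside $S$ has boundary $S$;
- which systems of pairs in $S$ can be joined by internally disjoint paths with interiors outside $S$.

There are boundedly many equivalence classes. Replace one piece in each $\Lambda$-orbit by a smallest equivalent graph, and the other pieces by translated copies of it. Call the result $G'$. By the Feferman–Vaught theorem, $G'$ is $K_h$-minor-free and satisfies (1) below $j$. The number of disjoint paths between any two subsets of $B$ is unchanged, which gives (2).

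For (1) at $j$, let $(A,A')$ be a separation of $G'$ of order at most $j$ with $X\subseteq A'$. The set $A\cap B$ has rank at most $j$ in $G'$, and hence in $G$, so $|A\cap B|\le j^*$. If the interior of a new piece meets $A$, then either that interior meets $A\cap A'$, or the boundary of the piece lies in $A\cap B$. There are at most $j+2^{j^*}$ such pieces, each of bounded size. This bounds $|A|$ and defines $q(j)$.

For (3), let $\Lambda'$ consist of the automorphisms of $G'$ that agree on $B$ with an element of $\Lambda$. By equivalence, $\Lambda$ and $\Lambda'$ induce the same group on $B$. Given $K'\trianglelefteq\Lambda'$, let $K$ consist of the elements of $\Lambda$ that agree on $B$ with an element of $K'$. It is normal and has no larger index. Its orbits in $B$ are those of $K'$, with the same ranks. Any other orbit lies in the $K$-translates of one piece, and is separated from $X$ by $KS$, a union of at most $j^*$ orbits in $B$. Thus $\mathrm{rk}(K)\le\max(1,j^*)\,\mathrm{rk}(K')$. ∎

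If $X$ is well-linked and $2j\le k$, then $G^*$ is $(q(2j),j)$-unbreakable. Indeed, a side containing at most $j$ vertices of $X$ has rank at most $2j$. We can now prove a weak form of Lemma 6.4, which allows passing to a subgroup of polynomial index.

**Lemma A.6.** *There are constants $p\ge2$ and $c$ with the following property. If $\Lambda\le\mathrm{Aut}(G)_{(X)}$ and $|X|=p$, then $\Lambda$ has a normal subgroup of index at most $cn^c$ with no full orbit.*

*Proof.* We may assume that $\Lambda$ has a full orbit, so $X$ is well-linked. Define the sequence of Fact 2 by $q_i=q(2k_i)$, and apply Lemma A.5 with $k=2k_\iota$. Fact 2 gives $K^*\trianglelefteq\Lambda^*$ of index at most $cn^c$, namely the kernel on $R$, whose support $T$ induces a graph of treewidth at most $c$. None of these constants depends on $p$.

Let $z\subseteq T$ be a $K^*$-orbit. Take $\mathrm{rk}_X(z)$ disjoint $z$–$X$ paths, and stop each at its first vertex outside $T$. By Lemmas A.3 and A.2, applied in $G^*[T]$, only boundedly many of them contain a vertex of $T$ whose orbit is not large. Each remaining path stays in the cluster of $z$ until it ends at a fixed neighbor of that cluster. By Lemma A.4 there are at most $f$ such paths.

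So $\mathrm{rk}(K^*)$ is bounded independently of $p$. Choose $p$ larger than $\lambda(k)$ times this bound, and apply Lemma A.5(3). ∎

The next lemma removes the dependence on $n$. It shrinks the graph until the polynomial index can be compared with an exponential one.

**Lemma A.7.** *Let $|X|=p$, and let $D_1,\dots,D_m\subseteq V\setminus X$ be disjoint sets of size at most $\beta$. Suppose each $D_i$ contains the support of a group $\Lambda_i\le\mathrm{Aut}(G)$ that has a full orbit $z_i$. Then $m$ is bounded in terms of $h$ and $\beta$.*

*Proof.* Put $D=\bigcup_iD_i$ and $\Pi=\prod_i\Lambda_i$. Add a terminal $t_0$ joined to $X$, and terminals $t_i$ joined to $z_i$. Each $t_i$ has element connectivity $p$ with $t_0$. Apply Fact 6 until no edge joins two non-terminals outside $D$. The set $X'$ of neighbors of $t_0$ must still have $p$ vertices. Removing the terminals leaves a minor $G'$ of $G$ on which $\Pi$ acts, because $\Pi$ fixes every vertex outside $D$.

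Each $z_i$ is full for $X'$ in $G'$. Otherwise (M) gives a $\Pi$-invariant separation of order less than $p$ between them. Every $z_l$ has at least $p$ vertices, so it avoids the separator and lies on one side. The separator would then also separate $t_i$ from $t_0$, a contradiction.

The vertices outside $D$ are independent. Fewer than $h$ of them are adjacent to any given $h$ vertices of $D$. Among the vertices outside $D\cup X'$ with a given neighborhood of size less than $h$, disjoint paths can use fewer than $h$, so we may delete all but $h$ of them. Now $G'$ has at most $p+\beta m+2h(\beta m+1)^h$ vertices.

Lemma A.6 gives $K\trianglelefteq\Pi$ of index polynomial in $m$ that is transitive on no $z_i$. The group $\Pi/K$ acts transitively on the ways of choosing one $K$-orbit in each $z_i$. Hence $[\Pi:K]\ge2^m$, which bounds $m$. ∎

*Proof of Lemma 6.4.* By Lemma A.3, it suffices to bound $|X|$ when $\Lambda$ fixes $X$ pointwise and has a full orbit. Then $X$ is well-linked, and we may assume $|X|\ge p$. Define
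$$\rho_0=q(2p),\quad \rho_1=\rho_0\,(h!)^{(h!)^h},\quad \beta_1=q(f\rho_1),\quad \tau=h^2(\beta_1+1),$$
$$\rho=\beta_1\tau^h(q(h)+h),\quad k=fh\rho,\quad \beta=q(k).$$
Apply Lemma A.5 with this $k$, work in $G^*$, and put $\Gamma=\mathrm{Aut}(G^*)_{(X)}$. By part (3) with $K^*=\Lambda^*$, it suffices to bound the orbit sizes of $\Gamma$. Lemma A.4 and part (1) give:

> (∗) If all orbits of a subgroup of $\Gamma$ have size at most $s\le h\rho$, then its clusters have size at most $q(fs)$.

A *gadget* is a set of at most $\beta$ vertices outside $X$ that contains the support of a subgroup of $\Gamma$ with an orbit larger than $\rho_0$.

**Claim 1.** *If $\Delta\le\Gamma$ has an orbit larger than $\rho$, then its support contains a gadget.*

*We may assume that all orbits have size at most $h\rho$.* Suppose one is larger. If all nontrivial orbits were large, its cluster would have only fixed neighbors, and so at most $q(f)\le\rho$ vertices. Hence some orbit has size strictly between 1 and $h$. The stabilizer of one of its points is a proper subgroup that still has an orbit larger than $\rho$. Repeat with this subgroup.

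*There is a connected set $Y_0$ of $\beta_1+1$ vertices whose orbits all have size at least $\tau$.* Take $v$ in an orbit larger than $\rho$. Let $C$ be its component in the subgraph induced by the orbits of size at least $\tau$, and suppose $|C|\le\beta_1$. Choose $\min(h,|\partial C|)$ vertices of $\partial C$. Their pointwise stabilizer has index at most $\tau^h$. It therefore produces more than $q(h)+h$ disjoint translates of $C$, each adjacent to all the chosen vertices. If $|\partial C|\ge h$, this is a $K_{h,h}$ minor. Otherwise the translates form a set of rank less than $h$ with more than $q(h)$ vertices. Both are impossible.

Now let $\Delta_0$ be the kernel of $\Delta$ on the union of the orbits that are not large. Suppose that its orbits have size at most $\rho_0$. Choose $g_1,\dots,g_h\in\Delta$ uniformly and independently. Since $\binom h2(\beta_1+1)<\tau$, some choice gives every vertex of $Y_0$ exactly $h$ distinct images. So $Y_0$ lies in a cluster of $\Delta_1=\langle\Delta_0,g_1,\dots,g_h\rangle$.

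The quotient $\Delta_1/\Delta_0$ is an $h$-generated subgroup of a direct power of $\mathrm{Sym}(h)$. It has at most $(h!)^h$ distinct coordinate maps, and so order at most $(h!)^{(h!)^h}$. Thus the orbits of $\Delta_1$ have size at most $\rho_1$, and (∗) contradicts $|Y_0|>\beta_1$.

Hence $\Delta_0$ has an orbit larger than $\rho_0$. It lies in a cluster $Y$ of $\Delta$, and $|Y|\le\beta$ by (∗). Since $\Delta_0$ fixes $\partial Y$ pointwise, (R) shows that $Y$ is a gadget. This proves Claim 1.

Fix a set $X_1\subseteq X$ of size $p$. Every orbit larger than $\rho_0$ is full for $X_1$. Otherwise a separation of order less than $p$ separates it from $X_1$, and well-linkedness gives it rank at most $2p$ with respect to $X$. By Lemma A.7, the union $Q$ of a maximal family of disjoint gadgets has bounded size.

Let $Q'$ be the union of the $\Gamma$-orbits of size at most $\beta|Q|$ that meet $Q$. Every gadget meets $Q'$. Otherwise a random translate of it would miss $Q$ with positive probability, contradicting maximality. By Claim 1, all orbits of $\Gamma_{(Q')}$ have size at most $\rho$. This subgroup has bounded index in $\Gamma$, so $\Gamma$ has bounded orbits. ∎

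### A.3 Proof of Lemma 6.5

We first extend Fact 4 to graphs that need not be transitive.

**Lemma A.8.** *For every $k\ge1$ there are $\bar q$ and $t$ with the following property. Let $G$ be any connected graph, and let $X$ be a smallest orbit of $\Lambda\le\mathrm{Aut}(G)$. Suppose $X$ is not $(\bar q,k)$-unbreakable. Then $\Lambda$ acts transitively, by rotations and reflections, on some $\mathbb Z_m$ with $m>10t$. Moreover, there are a partition $(X_i)$ of $X$ and a cover $(A_i)$ of $V$, indexed by $\mathbb Z_m$, such that:*

1. *$gX_i=X_{gi}$ and $gA_i=A_{gi}$ for all $g\in\Lambda$;*
2. *$|X_i|\le t$ and $|\partial A_i|\le t$;*
3. *$A_i\cup\partial A_i$ meets $A_j\cup\partial A_j$ only if $i$ and $j$ have cyclic distance at most $t$.*

*Proof.* Put $s=|X|$. Take a separation $(A,A')$ of order at most $k$ for which $\alpha=|X\setminus A'|$ satisfies $\bar q-k<\alpha\le s/2$. Write $S=A\cap A'$ and $A^\circ=A\setminus A'$. For uniformly random $g\in\Lambda$, define the invariant weights
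$$w(v)=s\Pr[v\in gS]=s\,|S\cap\Lambda v|/|\Lambda v|.$$
The total weight is at most $ks$. Let $\mathrm{dist}(u,v)$ be the least weight of a $u$–$v$ path, counting both ends. Since $X$ is a smallest orbit, a path that meets each orbit at most once has weight at most $k$. So every vertex has weight at most $k$ and lies within distance $k$ of $X$.

Let $H$ be the graph on $X$ that joins distinct vertices at distance at most $6k$. It is connected and vertex-transitive. For $x,y\in X$,
$$\Pr[x,y\in gA^\circ]\ge(\alpha-\mathrm{dist}(x,y))/s,\qquad \sum_{y\in X}\Pr[x,y\in gA^\circ]=\alpha^2/s.$$
Hence an $H$-ball of radius $R=\lfloor\alpha/24k\rfloor$ has at most $4\alpha/3<s$ vertices, and $\mathrm{diam}(H)>R$.

For large $\bar q$, averaging gives a ball of radius between $R/4$ and $R/2$ with at most $200k$ neighbors. It has at least $R/4$ vertices. It has at most $s/2$, because $H$ contains two disjoint balls of this radius. For large $\bar q$, Fact 4 now gives the action on $\mathbb Z_m$ and blocks $X_i$ of size $b$, with edges of $H$ spanning cyclic distance at most $t_0$, where $bt_0\le100k$.

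For $\theta\in[k,2k]$, put $A_i=\{u:\mathrm{dist}(u,X_i)\le\theta\}$. These sets cover $V$, and $A_i\cup\partial A_i$ lies within distance $3k$ of $X_i$. If a vertex is within $3k$ of both $X_i$ and $X_j$, then $i$ and $j$ have cyclic distance at most $t_0$. This gives (3).

By symmetry, it also follows that the vertices within $3k$ of $X_0$ have total weight at most $(2t_0+1)ks/m=(2t_0+1)kb$. A vertex $u$ lies in $\partial A_0$ only for $\theta$ in an interval of length $w(u)$. So some $\theta$ has $|\partial A_0|\le(2t_0+1)b\le300k$. Take $t=300k$. Then $m=s/b>10t$ for large $\bar q$. ∎

*Proof of Lemma 6.5.* Let $a=a(h,1)$, and take $\bar q$ from Lemma A.8 for $k=a$. If $X$ is not $(\bar q,a)$-unbreakable, use the kernel of the action on $\mathbb Z_m$. If $|X|\le\bar q$, use $\Lambda$ itself. So assume that $X$ is unbreakable and $|X|>\bar q$.

A *cell system* is a family of disjoint connected sets that cover $X$, are permuted transitively by $\Lambda$, and each contain at most $\bar q$ vertices of $X$. The singletons of $X$ form one. Choose a system with the fewest cells, say $m$, and subject to that with the largest union. Then $2\le m\le|X|$.

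We define an invariant graph $R$ on the cells, of positive and bounded degree. If some two cells are adjacent, let $R$ record adjacency. It is a regular minor of $G$, so Fact 1 bounds its degree.

Otherwise, take an orbit $O$ outside the cells and adjacent to them. Each vertex of $O$ is adjacent to the same number $e$ of cells. We have $e\ge2$, since otherwise the cells could absorb $O$. Contract the cells. As $|O|\ge|X|\ge m$, Fact 1 gives $e|O|\le2c|O|$, and shows that the vertices of $O$ have at most $cm$ distinct neighborhoods among the cells. Let $R$ join cells with a common neighbor in $O$. It is regular with $O(m)$ edges, as required.

Merging the cells along the components of $R$, together with their neighbors in $O$ in the second case, gives fewer disjoint connected sets. By minimality, each component contains more than $\bar q$ vertices of $X$.

For $x\in X$, let $X_x$ be the part of $X$ in cells within $R$-distance $\bar q$ of the cell of $x$. This set is $\Lambda_x$-invariant, bounded, and larger than $\bar q$. By Lemma 6.4, each orbit of $\Lambda_{(X_x)}$ in $X$ is separated from $X_x$ by at most $a$ vertices. By unbreakability, it has size at most $\bar q$. Hence $\Lambda_x$ has bounded orbits on $X$, and Fact 5 with $H=\Lambda_x$ gives the required subgroup. ∎

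### A.4 Proof of Theorem 6.1

Let $\Gamma=\mathrm{Aut}(G)$. Our lifts are acyclic and have no arcs into $V$, so we can drop the round index. We put $\chi_u(\zeta)=\zeta(u)$ on $V$, and let $\chi_u(\zeta)$ be the multiset of labeled incoming colors elsewhere. These colors satisfy $\chi_{gu}(\zeta)=\chi_u(\zeta\circ g)$.

Let $H\le\Gamma$ stabilize $Y\subseteq V$. A node $u$ *solves* $(Y,H)$ if $\Gamma_u=H$, and $\chi_u(\zeta)=\chi_u(\zeta')$ implies that $\zeta'=\zeta\circ g$ on $Y$ for some $g\in H$. The definitions give four rules.

- A vertex $v$ solves $(\{v\},\Gamma_v)$.
- If $u$ solves $(Y,H)$, then $gu$ solves $(gY,gHg^{-1})$.
- If $H'\ge H$ stabilizes $Y$, then Pool turns a solution of $(Y,H)$ into one of $(Y,H')$.
- Join turns solutions of $(Y_1,H_1)$ and $(Y_2,H_2)$ into one of $(Y_1\cup Y_2,H)$, where $H\le H_1\cap H_2$, under the following condition. For all $g_1\in H_1$ and $g_2\in H_2$, some $g\in H$ agrees with $g_1$ on $Y_1\setminus Y_2$ and with $g_2$ on $Y_2$.

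Our aim is to solve $(V,\Gamma)$. Take $b$ from Lemma 6.5 and $a=a(h,b)$ from Lemma 6.4. For $C\subseteq V$, put $L_C=\Gamma_C\cap\Gamma_{(\partial C)}$. A *region* is a connected set $C$ whose $\Gamma$-translates are pairwise equal or disjoint, and for which $[\Gamma_C:L_C]\le(a^*)!$.

**Lemma A.9.** *Every region $C$ has a nonempty $\Gamma_C$-invariant subset $F$ such that the components of $G[C\setminus F]$, called the children of $C$, are regions. Suppose there are $\nu$ children, and $(D,L_D)$ is solved for each child $D$. Then $(C,L_C)$ can be solved at an additional size of $O([\Gamma:\Gamma_C](|F|+\nu)\log n)$.*

*Proof.* Write $W=\partial C$ and $L=L_C$.

**Choosing $F$.** Let $X$ be a smallest orbit of $\Gamma_C$ on $C$, and put $s=|X|$. Lemma 6.5, applied to $G[C]$, gives $N_1\trianglelefteq\Gamma_C$ of index at most $bs$ with orbits of size at most $b$ on $X$. Let $B=\mathrm{cl}_a(X\cup W)$, taken in $G[C\cup W]$. By Lemmas 6.4 and A.1, the orbits of $N_1\cap L$ on $B$ have size at most $a^*$.

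Let $N$ consist of all elements of $L$ that stabilize each of these orbits. Then $N\trianglelefteq L$ and $[\Gamma_C:N]=O(s)$. If $g\in N$, the set $Y\subseteq C$ is $N$-invariant, and $g|Y$ is an automorphism, then $g|Y\in N$.

Let $K\le N$ be the group of all automorphisms with support in $C\setminus B$. It is normal in $\Gamma_C$. Let $F\supseteq B\cap C$ be the set of vertices of $C$ fixed by $K$.

Consider a component $C'$ of $G[C\setminus B]$, so that $|\partial C'|\le a^*$. Then:

> (†) An element of $\Gamma_C$ that fixes $\partial C'$ pointwise also fixes $F\cap C'$ pointwise.

Indeed, by (R), its restriction to the union of the components with boundary $\partial C'$ lies in $K$.

A child $D\subseteq C'$ has $\partial D\subseteq\partial C'\cup(F\cap C')$. If $gD$ meets $D$, then $g\in\Gamma_C$, so $gD=D$ and $gC'=C'$. Together with (†), this shows that $D$ is a region.

**Atoms.** A *vertex atom* is an $N$-orbit $z\subseteq F$, and we put $M_z=N_{(z)}$. A *child atom* is the union $z$ of an $N$-orbit of children, and we put $M_z=N_{(\partial z)}$. In both cases $K\le M_z\trianglelefteq N$, and every edge leaving $z$ has an end fixed by $M_z$.

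The index $[N:M_z]$ is bounded. This is clear for $z\subseteq B$. Otherwise $z$ lies in the $N$-translates of some $C'$, and by (†), $M_z$ contains the pointwise stabilizer in $N$ of the bounded set $N\partial C'$. In particular, vertex atoms have size at most some constant $b'$.

For a union $Y$ of atoms, define the subgroup
$$N^Y=\{g\in N: g|Y\in\Gamma\}.$$
We say that $Y$ is *built* when $(Y,N^Y)$ is solved. All $L$-translates of a built set are built. We will only build sets for which $[N:N^Y]$ is uniformly bounded. A *step* is an operation of size $O([\Gamma:N])$.

**Claim 2.**

1. *After an initial cost of $O([\Gamma:\Gamma_C]\nu)$, any atom can be built in $O(1)$ steps.*
2. *The union of two disjoint built sets can be built in two steps.*
3. *Let $Y$ be built and $N\le L'\le L$. Suppose the $L'$-translates of $Y$ are pairwise equal or disjoint, and $M=\bigcap_{g\in L'}N^{gY}$ has bounded index in $N$. Then their union can be built in $O(\log n)$ steps.*

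For (1), let $D$ be a child and $U$ the union of its $K$-translates, so that $\partial U=\partial D$. Pool the solution of $(D,L_D)$ to $L_U$. The new node has one input for each component of $U$. If two colorings give the same multiset, we obtain a permutation of these components, and a color-preserving map from each component to its image. Each map comes from an automorphism fixing $\partial D$ pointwise, so the maps glue to an element of $L_U$. Thus $(U,L_U)$ is solved. Doing this once per $\Gamma_C$-orbit of children is the initial cost.

If $U$ lies in the atom $z$, then $M_z$ stabilizes $U$. Indeed, if $g\in M_z$ and $gD\ne D$, the involution that exchanges $D$ and $gD$ along $g$ lies in $K$. So $z$ is a union of boundedly many sets $U$. Join them one at a time with $H=M_z$, starting by joining the first with itself. The Join condition holds because the restrictions involved lie in $K$. Finally, pool to $N^z$. A vertex atom is built from its vertices in the same way.

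For (2), join with $H=N^{Y_1}\cap N^{Y_2}$, using the element $(g_1|Y_1)(g_2|Y_2)$, and then pool.

For (3), join the solution for $Y$ with itself to solve $(Y,M)$. Suppose $(Y',M)$ is solved for some union $Y'$ of translates, and let $g\in L'$. Since $L'$ normalizes $M$, also $(gY',M)$ is solved. The group $M$ is closed under restriction to unions of translates, so Join solves $(Y'\cup gY',M)$. If $Y'$ misses a fraction $\varepsilon$ of the translates, then for random $g$ the new set misses a fraction $\varepsilon^2$ in expectation. So $O(\log n)$ well-chosen joins cover all translates, and a final Pool proves Claim 2.

**The patch graph.** A *patch* is either a child atom, or the union of all vertex atoms $z$ with a given group $M_z$. Each patch $\pi$ thus has a group $M_\pi$. Let $P$ be the connected graph obtained from $G[C]$ by identifying each patch to one vertex. The group $L$ acts on $P$, and $N$ acts trivially. By (R):

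> (‡) If every edge of $P$ leaving $Y\subseteq V(P)$ has an end in $Z$, then $N^Y\ge\bigcap_{\pi\in Z}M_\pi$.

Let $\omega$ be the number of $L$-orbits of atoms. All patches can be built in $O(\omega\log n)$ steps. For one patch $\pi$ in each $L$-orbit, apply Claim 2(3) to each orbit of $L_\pi$ on its atoms, and combine the results by Claim 2(2). All groups involved contain $M_\pi$.

**Claim 3.** *The treewidth of $P$ is bounded.*

Take weights on $P$ of total 1, and place the weight of each patch on one of its vertices in $C$. Consider the decomposition of $G[C]$ from Fact 3. Some union $S$ of at most $2b'$ bags leaves only components of weight at most $1/(2b')$. There is a bounded set $T\subseteq C$ whose pointwise stabilizer in $\mathrm{Aut}(G[C])$ fixes $S$ pointwise.

Let $M$ be the intersection of the groups $M_z$ over the atoms meeting $T$. Let $Z$ be the union of the child atoms meeting $T$ and of the vertex atoms that $M$ fixes pointwise. Since $N/M$ has boundedly many subgroups, $Z$ is a union of boundedly many patches.

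We have $S\subseteq Z$. To see this, take $g\in M$ and change it to the identity on the child atoms meeting $T$. The result is an automorphism that fixes $T$, and hence $S$. So $M$ fixes every vertex of $S$ outside those child atoms. Such a vertex lies in $F$, because $K\le M$. As $M$ is normal in $N$, it fixes the whole atom of that vertex.

Now let $Y$ be the union of an $N$-orbit of components of $G[C\setminus Z]$. It is a union of atoms. The boundary of a child atom in $Z$ lies in $Z\cup W$, so $\partial Y\subseteq W\cup(Z\cap F)$. Thus $M$ fixes $\partial Y$ pointwise.

A vertex atom $z\subseteq Y$ is moved by some $g\in M$. Then $g|Y\in N$ moves a vertex of $z$ and fixes every atom outside $Y$ pointwise. So the patch of $z$ lies in $Y$. It follows that each component of $P-Z$ lies in a single set $Y$.

If $Y$ contains a vertex atom, then all its components meet that atom. It then has at most $b'$ components, and weight at most $1/2$. Otherwise $Y$ is one child atom, whose weight sits on a single vertex outside $S$. In both cases $Z$ is a balanced separator of $P$, which proves Claim 3.

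**Assembling the patches.** Let $w$ bound the treewidth of $P$, and put $j=2w+2$. We recursively build connected sets $Q\subseteq V(P)$ whose $L$-translates are pairwise equal or disjoint. Here $\partial$ refers to $P$, and $\Lambda$ denotes the setwise stabilizer of $Q$ in $L$.

Each call chooses a $\Lambda$-invariant set $Z\subseteq Q$, and recurses on one component of $P[Q\setminus Z]$ from each $\Lambda$-orbit. The *parts* of the call are these components, their $\Lambda$-translates, and the vertices of $Z$. Two kinds of call alternate, starting with a splitting call on $V(P)$.

*Shrinking call, with $|\partial Q|$ bounded.* Let $Z=Q\cap\mathrm{cl}_j(\partial Q)$, with the closure taken in $P[Q\cup\partial Q]$. The components have at most $j^*$ neighbors. To bound $|Z|$, mark a bag for each vertex of $\partial Q$ in a rooted tree decomposition of width at most $w$, and close the marked nodes under least common ancestors. Removing the union $W'$ of the marked bags leaves components with at most $j$ neighbors. Grouping these by boundary and applying Lemma A.1(2) gives $|Z|\le|W'|+2^{|W'|}j^*$.

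*Splitting call, with $|\partial Q|\le j^*$.* Apply Lemma A.8 to $P[Q]$ and $\Lambda$, with $k=w+1$. If the smallest orbit is unbreakable, it has at most $3\bar q$ vertices, and we take it as $Z$. Otherwise we are in the *ring case*, and take the nonempty set $Z=\bigcup_i\partial A_i$, with boundaries taken in $P[Q]$.

Outside the ring case, the bounded set $Z\cup\partial Q$ covers the edges leaving any union of parts. So (‡) and Claim 2 build $Q$, one orbit of parts at a time.

In the ring case, a part that meets $A_i$ lies inside it. The indices $i$ for which this happens lie in an arc of length at most $t$. Let $\phi$ assign to each part the first of them. Adjacent parts have values within distance $t$ of each other, and at most $(2t+1)t$ vertices of $Z$ have any given value. So each component has a bounded boundary. Moreover, (‡) applies with a bounded cover to two kinds of set: any union of parts using at most two values of $\phi$, and the union of all parts with values in an arc.

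Let $\Lambda_0\ge N$ be the kernel of the action on $\mathbb Z_m$. By transitivity, the rotations in this action are generated by some $\gamma\in\Lambda$ that rotates by $r\in\{1,2\}$, where $r$ divides $m$. The map $\phi$ is $\Lambda_0$-invariant, and $\gamma$ shifts it by $r$.

Let $Y_i$ be the union of the parts with values in $[0,ir)$. Each $\Lambda$-orbit of parts meets $Y_1$ in at most two $\Lambda_0$-orbits, and Claim 2 builds $Y_1$ from these. For $i+i'\le m/r$, we have the disjoint union
$$Y_{i+i'}=Y_i\cup\gamma^iY_{i'}.$$
So $Q=Y_{m/r}$ is built in $O(\log n)$ further steps.

**Counting.** Each call uses $O(\log n)$ steps for itself and for each of its recursive calls. The sets $Z$ of different calls meet different $L$-orbits. This is because two vertices of $Q$ in the same $L$-orbit are in the same $\Lambda$-orbit. A splitting call has $Z\ne\emptyset$, and a shrinking call with $Z=\emptyset$ makes a splitting call. Hence there are $O(\omega)$ calls, and $C$ is built in $O(\omega\log n)$ steps. Since $N^C=N$, one more Pool solves $(C,L)$.

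Every $\Gamma_C$-orbit in $F$ has at least $s$ vertices. Every child $D$ has a neighbor in $F$, which $L_D$ fixes, so the $\Gamma_C$-orbit of $D$ has at least $s/(a^*)!$ members. As $L$ has bounded index in $\Gamma_C$, we get $\omega=O((|F|+\nu)/s)$. A step has size $O([\Gamma:\Gamma_C]\,s)$, and the lemma follows. ∎

*Proof of Theorem 6.1.* The components of $G$ are regions. Apply Lemma A.9 recursively, to one region in each $\Gamma$-orbit. The sets $F$ and their translates are nonempty and partition $V$, so the total size is $O(n\log n)$. Pool isomorphic components as in Claim 2(1), and join the results with $H=\Gamma$. This solves $(V,\Gamma)$ at an extra size of $O(n)$.

Run this construction on a canonical form of $G$. To tell different underlying graphs apart, add a path of $O(n\log n)$ fixed nodes whose arc labels spell the canonical edge list in binary. Let $o$ be the Join of its last node with the solution of $(V,\Gamma)$. Two canonical labelings of $G$ differ by an automorphism, and automorphisms fix $o$. So $\mathbf z_G$ is invariant for all parameters, and $\chi_o$ is a complete invariant of graphs with features.

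A finite set of inputs produces finitely many colors. Encode them injectively in $\mathbb R^d$, with each feature encoding itself. As in [28], let the inner MLP send the pairs of a color code and a label to distinct powers of an integer exceeding all in-degrees. The sum then determines the multiset, and the outer MLP sends it to the code of that multiset. Both maps are prescribed on finite sets, so MLPs realize them exactly. Then $\mathbf z_G$ is the code of $\chi_o$. The running time is treated in Appendix B. ∎

### A.5 Proof of Theorem 6.2

Both bounds use the same setting. An $\mathbb F_2$-vector space $\mathbb A$ acts on $G$, and $\delta:\mathbb A\to\mathbb F_2^m$ is a linear map onto the vectors of even weight. There are colorings $\zeta_x$, for $x\in\mathbb F_2^m$, such that:

- $\zeta_x\circ g=\zeta_{x+\delta g}$ for all $g\in\mathbb A$;
- each $\zeta_x(v)$ is constant, or is an injective function of one coordinate $x_i$;
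- $\zeta_x$ and $\zeta_{x'}$ are non-isomorphic when $x$ and $x'$ have different parity.

For a node $u$ of a lift, put $U_u=(\delta\mathbb A_u)^\perp$. Then $\dim U_u\le1+\log_2|\mathbb Au|$. Let $U^0_u$ be spanned by the $i$th unit vector if $u$ is a vertex whose color depends on $x_i$, and let $U_u^0=0$ otherwise. Define
$$U^{t+1}_u=U^t_u+\sum_{v\to u}(U_u\cap U^t_v).$$
These spaces lie in $U_u$ and are constant on $\mathbb A$-orbits.

**Lemma A.10.** *If the lift is complete, then some $U^t_o$ contains the all-ones vector $\mathbf 1$.*

*Proof.* We show by induction that $\chi^t_u(\zeta_x)$ depends only on the products $\langle y,x\rangle$ with $y\in U^t_u$. Consider the $\mathbb A_u$-orbit of an arc $v\to u$, and the multiset of colors that these arcs carry in round $t$. By induction, this multiset is unchanged when $x$ is shifted by $(U^t_v)^\perp$. By symmetry, it is unchanged when $x$ is shifted by $\delta\mathbb A_u=U_u^\perp$. So it depends only on the products with $U_u\cap U^t_v$, which completes the induction. Finally, $U_o=\{0,\mathbf 1\}$, and completeness rules out $U_o^t=0$ for all $t$. ∎

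Let $\Sigma$ be the size of a complete lift. Logarithms have base 2.

**Part 1.** Let $m$ be an odd prime. For $i\in\mathbb Z_m$ and $\alpha,\beta\in\mathbb F_2$, take vertices $a_i^\alpha$, and vertices $e_i^{\alpha\beta}$ adjacent to $a_i^\alpha$ and $a_{i+1}^\beta$. This graph has $6m$ vertices and pathwidth at most 6.

Let $g\in\mathbb A=\mathbb F_2^m$ send $a_i^\alpha$ to $a_i^{\alpha+g_i}$, and put $(\delta g)_i=g_i+g_{i+1}$. Color $e_i^{\alpha\beta}$ by $\alpha+\beta+x_i$, and give the $a_i^\alpha$ a third color. Deleting the vertices of color 1 leaves one cycle if $x$ is odd, and two cycles if $x$ is even. So the setting applies. Rotating the graph shifts the coordinates of the spaces $U^t_u$.

Let $\sigma_t$ be the largest number of coordinates on which a single space $U^t_u$ is not identically zero. Then $\sigma_0=1$, and there is a first time $T$ with $\sigma_T=m$. Whenever $\sigma_t>\sigma_{t-1}$, pick a node $u_t$ attaining $\sigma_t$, and put $d_t=\dim U_{u_t}$. The space $U^t_{u_t}$ has a basis drawn from spaces of time $t-1$, so $\sigma_t\le d_t\sigma_{t-1}$.

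The dimension of $U^t_{u_t}$ has just increased, and these dimensions are constant on orbits of $\mathbb A\rtimes\mathbb Z_m$. So an orbit with $\dim U_u=d$ is picked at most $d$ times.

If $t<T$, then $U^t_{u_t}$ uses a nonempty proper subset of the coordinates. Since $m$ is prime, the $m$ rotations of $u_t$ then lie in different $\mathbb A$-orbits. The whole orbit therefore has at least $m2^{d-1}$ nodes. Summing over these orbits and using $d\log d\le2^d$, we get
$$\log m\le\log d_T+\sum d\log d\le\log(1+\log\Sigma)+2\Sigma/m.$$
Hence $\Sigma=\Omega(m\log m)$.

**Part 2.** Take a connected regular expander $\Theta$ on $[m]$ in which every set of between $m/3$ and $2m/3$ vertices has at least $3m$ outgoing edges. A large constant degree suffices for infinitely many $m$. Let $E(i)$ be the set of edges at $i$. Construct $G$ as follows.

- For each $i$ and each assignment $\sigma\in\mathbb F_2^{E(i)}$, take a path on the vertices $(i,\sigma,e)$, $e\in E(i)$, in a fixed order of $E(i)$.
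- For each $i$ and $e\in E(i)$, order $E(i)$ with $e$ first. The nonempty prefixes of assignments form two binary trees, whose roots are the two values of $e$ and whose leaves are the vertices $(i,\sigma,e)$.
- For each edge $e=ij$, join the roots for $e$ at $i$ and at $j$ that have the same value.

The graph has $O(m)$ vertices and maximum degree 3. The space $\mathbb A=\mathbb F_2^{E(\Theta)}$ acts on it by addition. An automorphism that preserves all $\mathbb A$-orbits is determined by its action on the roots, and so belongs to $\mathbb A$.

Let $J\subseteq E(\Theta)$ be connected and spanning, and put $(\delta g)_i=\sum_{e\in E(i)\cap J}g_e$. Color each vertex by the name of its $\mathbb A$-orbit. Give the first vertex of the path for $(i,\sigma)$ the additional bit $x_i+\sum_{e\in E(i)\cap J}\sigma_e$. The setting applies for each such $J$, always with the same lift.

Take the first $t$ at which some $U^t_u$ contains a vector of weight at least $m/3$. This vector is a sum of vectors of $U_u$ of weight less than $m/3$. So some partial sum $y\in U_u$ has weight between $m/3$ and $2m/3$. The linear form $g\mapsto\langle y,\delta g\rangle$ vanishes on $\mathbb A_u$. It sums $g$ over $J\cap\mathrm{cut}(y)$, where $\mathrm{cut}(y)$ is the set of edges leaving the vertex set $y$.

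Let $\Phi$ be the family of edge sets whose sum vanishes on $\mathbb A_u$ for some node $u$. It does not depend on $J$. An orbit $\mathbb Au$ contributes $|\mathbb Au|$ members, so $|\Phi|\le\Sigma$. We have shown that every connected spanning $J$ has $J\cap\mathrm{cut}(y)\in\Phi$ for some $y$ of weight between $m/3$ and $2m/3$.

Choose $J\subseteq E(\Theta)$ uniformly. It contains a given spanning tree with probability at least $2^{-m}$. For a fixed such $y$ and a fixed member of $\Phi$, the set $J\cap\mathrm{cut}(y)$ equals that member with probability at most $2^{-3m}$. Hence $2^{-m}\le\Sigma\,2^m2^{-3m}$, that is, $\Sigma\ge2^m$. ∎

## Appendix B: Runtime analysis of MinorLift

**Forward pass.** Each arc and each node requires one MLP evaluation. With width $O(d)$, this takes time $O(d^2n\log n)$.

**Computing the groups.** Colored $K_h$-minor-free graphs can be canonized in polynomial time [17, 22]. This also yields generators for $\Gamma$ and for its setwise and pointwise stabilizers. Every node stabilizer in Appendix A.4 has polynomial index and a polynomial-time membership test. Its generators and cosets can therefore be computed by the Schreier–Sims method.

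**Computing the decomposition.** For fixed $h$, every remaining choice ranges over polynomially many candidates.

- Closures and bounded-order separations are found by trying all bounded vertex sets.
- The subgroup of Lemma 6.5 may be replaced by the kernel of the action on its orbits in $X$. These orbits are the translates of one bounded set, and we try all such sets.
- The cyclic arrangement in Lemma A.8 is determined by three consecutive blocks, and only polynomially many thresholds $\theta$ are relevant.
- The element $g$ in Claim 2(3) is found by trying the $O(n)$ cosets of $N$.

The graph replacements in Appendix A.2 serve only to prove Lemma 6.4 and are never carried out. The lift is therefore computed in polynomial time, without access to the features.
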